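# ON THE MEMORY NEEDED FOR THE ALMOST SURE CONVERGENCE OF A GENERAL STOCHASTIC APPROXIMATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

62L20, 60F15, 60G48

A real-valued iterative procedure is considered in which the mean of each adjustment is known to point towards the target given only a window of recent iterates. Under uniform bounds on this conditional mean, the windows are identified for which summable $p$-th moments of the noise, $1<p\le 2$, still guarantee almost sure convergence. When the mean adjustment is at least linear away from the target, a necessary and sufficient condition for such a guarantee is also found for shorter windows. For a fixed window length, non-increasing gains $a_n$ with divergent sum, and errors of bounded variance, the condition is $\sum a_n^{3/2}<\infty$.

## 1. Introduction

The procedures of Robbins and Monro [12] and Kiefer and Wolfowitz [7] locate a root or an extremum of a regression function from noisy observations. Their almost sure convergence was established by Blum [2]. In this early work the iterates form a Markov chain, so the expected adjustment is the same whether one conditions on the current iterate or on the whole past.

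Later authors dropped the Markov property and retained the conditioning on the whole past. This is done by Dvoretzky [4], by Robbins and Siegmund [13], and more recently by Karandikar and Vidyasagar [6] and Nguyen et al. [11]. The last of these papers obtains convergence under $\sum a_n^p<\infty$ for martingale difference errors with conditional moments of order $p$. A separate line of work, which includes Ljung [8] and Solo [14], allows dependent errors. For a fixed regression function, Wang, Chong and Kulkarni [16] characterise convergence in terms of the individual paths of the noise.

Evans and Weber [5] do without a regression model. They assume only that the expected adjustment, given the past, has the right sign and a suitable size, and that the residuals have summable $p$-th moments. For a procedure of this generality the two ways of conditioning are quite different. The expected adjustment given the current iterate is a regression function in the ordinary sense, and it is determined by the joint law of two successive iterates. Is it enough to check the conditions for this function? If not, how much of the past must be used?

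In this note we answer these questions for uniform versions of their conditions. Theorem 1 says, roughly, that summability of the moments suffices precisely when the window is long enough for the gains within it to add up to a fixed positive amount. Theorem 2 assumes a mean adjustment which is at least linear away from the target, and gives the exact requirement for shorter windows as well. It needs no monotonicity or regular variation of the gains or of the moment bounds. Whenever either criterion fails, there is a procedure with a linear regression function which almost surely does not converge to the target.

Sequences which are fair given a single earlier value were studied by Nelson [10] and Berman [1]. Their weak martingales satisfy $E(W_n\mid W_m)=W_m$ for all $m<n$, which differs from the one-step condition that arises here. Narayanan [9] studies Kolmogorov's inequality under limited independence, where the loss is logarithmic. In our setting the loss is a power of the number of steps, and we find its exact order. We know of no earlier treatment of the question for stochastic approximation.

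## 2. Notation and Results

Fix $p$ with $1<p\le2$. By a *scheme* we mean a sequence of real random variables
$$X_{n+1}=X_n-V_n,\qquad n=0,1,\ldots,$$
where $E|X_0|^p<\infty$ and each $V_n$ is integrable. Let $\{\ell_n\}$ be a non-decreasing sequence of integers with $0\le \ell_n\le n$ and $\ell_n\to\infty$. The *window* at time $n$ consists of $X_{\ell_n},\ldots,X_n$. Put
$$G_n=\sigma\{X_{\ell_n},\ldots,X_n\},\qquad M_n=E(V_n\mid G_n),\qquad Z_n=V_n-M_n .$$

Let $\{a_n\}$ and $\{s_n\}$ be positive constants with $a_n\to0$ and $\sum a_n=\infty$. We use the following conditions.

(i) For each $\epsilon>0$ there are constants $\delta>0$ and $N$ such that, for $n\ge N$,
$$M_n\operatorname{sgn}X_n\ge\delta a_n\quad\text{almost surely on }\{|X_n|>\epsilon\}.$$

(ii) $|M_n|\le\zeta_n(1+|X_n|)$ almost surely, for some constants $\zeta_n\to0$.

(iii) $E|Z_n|^p\le s_n$ for all $n$.

Two of these have stronger forms.

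(i′) Condition (i) holds with $\delta a_n|X_n|$ in place of $\delta a_n$.

(iii′) $E(|Z_n|^p\mid G_n)\le s_n$ almost surely, for all $n$.

Divide time into blocks by setting
$$n_0=0,\qquad n_{i+1}=\min\{n:\ell_n>n_i\},\qquad I_i=\{n_i,\ldots,n_{i+1}-1\}.$$
Thus a new block begins when the first iterate of the preceding block leaves the window. We have $\ell_n=0$ on $I_0$, and
$$n_{i-1}<\ell_n\le n_i\qquad(n\in I_i,\ i\ge1).\tag{1}$$
Let $t_n=\sum_{j<n}a_j$. For $b=0,1,\ldots$ let $J_b=\{n:b\le t_n<b+1\}$, and let $K_b$ be the number of $i$ with $n_i\in J_b$. Finally, for $\lambda>0$, put
$$\sigma_i=\sum_{n\in I_i}s_n,\qquad m_i(\lambda)=\sum_{j<n_i}s_j\,e^{-\lambda(t_{n_i}-t_j)} .$$

**THEOREM 1.** *If $\sup K_b<\infty$, then every scheme satisfying (i), (ii) and $\sum E|Z_n|^p<\infty$ converges to $0$ with probability one.*

*If $\sup K_b=\infty$, then there are a constant $\kappa>0$ and a scheme with $M_n=\kappa a_nX_n$ and $\sum E|Z_n|^p<\infty$ for which $P(X_n\to0)=0$.*

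**THEOREM 2.** *Take as the noise condition either (iii), with $\rho=1-1/p$, or (iii′), with $\rho=1$. If*
$$\sum_n s_n<\infty\qquad\text{and}\qquad\sum_i\sigma_i^{1/p}\,m_i(\lambda)^{\rho}<\infty\quad\text{for every }\lambda>0,\tag{2}$$
*then every scheme satisfying (i′), (ii) and the noise condition converges to $0$ with probability one.*

*If (2) fails, then there are a constant $\kappa>0$ and a scheme satisfying the noise condition, with $X_0=0$ and $M_n=\kappa a_nX_n$, for which $P(X_n\to0)=0$.*

Conditions (i) and (ii) are versions, with non-random constants, of those given in [5] for procedures with gains $a_n$. The numbers $K_b$ are bounded if $a_{\ell_n}+\cdots+a_n$ stays away from $0$, and unbounded if this sum tends to $0$. The scheme in the second part of Theorem 1 meets all four conditions of [5], with the window in place of the past. Their theorem therefore fails for every fixed window length.

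In (2), $m_i(\lambda)$ controls the probability of being away from $0$ at the start of block $i$, and $\sigma_i$ controls the movement during that block. Movements in different blocks need not cancel, because the direction of travel can be hidden from the window. If (i′) is weakened to (i), condition (2) remains necessary, but we make no claim that it is sufficient.

In the corollaries, convergence is said to be *guaranteed* if every scheme satisfying (i′), (ii) and the stated noise condition converges to $0$ almost surely. A constant factor in $s_n$ is immaterial.

**COROLLARY 1.** *Let $\ell_n=(n-k+1)^+$ for a fixed $k\ge1$, let $\{a_n\}$ be non-increasing, and let $s_n=a_n^p$. Under (iii), convergence is guaranteed if and only if*
$$\sum a_n^{\,p-1+1/p}<\infty .$$
*Under (iii′), it is guaranteed if and only if $\sum a_n^p<\infty$.*

**COROLLARY 2.** *Let $a_n=(n+1)^{-\alpha}$ and $s_n=(n+1)^{-\beta}$, and let the window have length $\lceil(n+1)^\nu\rceil$, where $0<\alpha\le1$, $\beta>1$ and $0\le\nu<1$. If $\alpha<1$, convergence is guaranteed if and only if*
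$$\beta>1+\Big(1-\frac1p\Big)(\alpha-\nu)\ \text{ under (iii)},\qquad \beta>\frac{p(1+\alpha)-(p-1)\nu}{p+1}\ \text{ under (iii′)}.$$
*If $\alpha=1$, the condition in both cases is $\beta\ge1+(p-1)(1-\nu)$.*

To illustrate, take $p=2$ and condition on the current iterate alone.

For the Robbins–Monro procedure with non-increasing gains, the familiar condition $\sum a_n^2<\infty$ remains sufficient when the errors have bounded conditional variance. When they merely have bounded variance, it must be replaced by $\sum a_n^{3/2}<\infty$.

For the Kiefer–Wolfowitz procedure with spans $c_n=(n+1)^{-\gamma}$, $\gamma>0$, we have $s_n=a_n^2/c_n^2$. Here the usual condition $\sum a_n^2/c_n^2<\infty$ is insufficient even with bounded conditional variance. For $a_n=(n+1)^{-\alpha}$ with $\alpha<1$, the exact condition is then $\sum a_n^2/c_n^3<\infty$.

The same arguments give the corresponding form of Kolmogorov's inequality.

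**PROPOSITION.** *Let $1\le k\le N$ and $W_0=0$, and suppose that $E(W_{n+1}-W_n\mid W_{(n-k+1)^+},\ldots,W_n)=0$ for $n<N$. Then*
$$E\max_{n\le N}|W_n|^p\le C_p\,(N/k)^{1-1/p}\sum_{n<N}E|W_{n+1}-W_n|^p ,$$
*where $C_p$ depends only on $p$. The order $(N/k)^{1-1/p}$ cannot be improved, even if the left side is replaced by $P(\max_{n\le N}|W_n|\ge1)$.*

We will use two known inequalities. The first, due to Davis [3], states that $E\max_h|d_1+\cdots+d_h|\le C\,E(\sum d_h^2)^{1/2}$ for martingale differences $d_h$, with an absolute constant $C$. The second, due to von Bahr and Esseen [15], states that $E|\sum d_h|^p\le2\sum E|d_h|^p$ for independent $d_h$ with mean zero. The device of working with $(|x|-\epsilon)^+$ goes back to Dvoretzky [4]. The letter $C$ denotes a constant which may change from line to line.

Three lemmas are needed. The first controls a scheme within one block.

**LEMMA 1.** *Let $\epsilon\ge0$, $\phi_\epsilon(x)=((|x|-\epsilon)^+)^p$ and $U_n=\phi_\epsilon(X_n)$. Suppose that, for $n\in I_i$, the variables $X_n$ and $Z_n$ have finite $p$-th moments and*
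$$|X_n-M_n|\le\max(\epsilon,|X_n|).\tag{3}$$
*Put*
$$\Delta_i=\max_{n_i\le n\le n_{i+1}}(U_n-U_{n_i}),\qquad S_i=\sum_{n\in I_i}E(|Z_n|^p\mid X_{n_i}).$$
*Then, with $C$ depending only on $p$,*
$$EU_{n+1}\le E\phi_\epsilon(X_n-M_n)+C\,E|Z_n|^p\qquad(n\in I_i),\tag{4}$$
$$E(\Delta_i\mid X_{n_i})\le C\big(S_i+S_i^{1/p}\,U_{n_i}^{1-1/p}\big).\tag{5}$$

**Proof.** Write $\phi=\phi_\epsilon$. Its derivative is Hölder continuous of order $p-1$, with a constant depending only on $p$. Hence
$$U_{n+1}\le\phi(X_n-M_n)+D_n+C|Z_n|^p,\qquad D_n=-\phi'(X_n-M_n)Z_n .$$
The variable $D_n$ is integrable and $E(D_n\mid G_n)=0$, which gives (4). From (3) and the identity $|\phi'|=p\phi^{1-1/p}$ we also have
$$U_{n+1}-U_n\le D_n+C|Z_n|^p,\qquad |D_n|\le p\,U_n^{1-1/p}|Z_n|.\tag{6}$$

Let $H_n=\sigma\{X_{n_i},\ldots,X_n\}$, and put
$$d_n=E(D_n\mid H_{n+1}),\qquad z_n=E(|Z_n|^p\mid H_{n+1})^{1/p}.$$
For $n\in I_i$ we have $\ell_n\le n_i$, so $H_n\subset G_n$. The $d_n$ are therefore martingale differences. Conditioning (6) on $H_{n+1}$ gives
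$$U_{n+1}-U_n\le d_n+Cz_n^p,\qquad |d_n|\le p\,(U_{n_i}+\Delta_i)^{1-1/p}z_n .$$

Let $\bar\Delta=E(\Delta_i\mid X_{n_i})$, which is almost surely finite. Apply Davis's inequality conditionally on $X_{n_i}$, then the bound $(\sum z_n^2)^{1/2}\le(\sum z_n^p)^{1/p}$, and then Hölder's inequality. We obtain
$$\bar\Delta\le CS_i+C(U_{n_i}+\bar\Delta)^{1-1/p}S_i^{1/p}\le CS_i+CU_{n_i}^{1-1/p}S_i^{1/p}+C\bar\Delta^{1-1/p}S_i^{1/p}.$$
By Young's inequality the last term is at most $\bar\Delta/2+CS_i$, and (5) follows.

The counterexamples rest on a familiar property of a sinusoid with uniformly distributed phase: given its present height, it is as likely to be rising as falling. We cut a single arch from such a sinusoid.

**LEMMA 2.** *Let $v_1,\ldots,v_r\ge0$ satisfy $\sum v_h^p\le1$. For $0\le h\le r$ put*
$$\Theta_h=v_1+\cdots+v_h,\qquad R_h=(\cos v_1\cdots\cos v_h)^{-1}.$$
*Let $L\ge\Theta_r$, let $\theta$ be uniform on $(-L,\pi)$, and let $\eta$ be an independent symmetric sign. Let $\tau$ be the first $h$ with $\theta+\Theta_h\ge\pi$, or $\infty$ if there is none, and set*
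$$w_h=\eta\,R_{h\wedge\tau}\sin\big((\theta+\Theta_{h\wedge\tau})^+\big).$$
*Then, for $1\le h\le r$,*
$$E(w_h-w_{h-1}\mid w_{h-1})=0,\qquad |w_h-w_{h-1}|\le2v_h,\qquad P(w_h\ne w_{h-1})\le\frac{\pi+1}{L+\pi}.$$
*Moreover $P(\max_{1\le h\le r}|w_h|\ge1/2)\ge\Theta_r/(L+\pi)$.*

**Proof.** We have $v_h\le1$ and $\prod\cos v_h\ge1-\frac12\sum v_h^2\ge\frac12$, so $1\le R_h\le2$. Fix $h$ and put $\psi=\theta+\Theta_{h-1}$. There are three cases.

*Case I: $\psi\le0$.* Here $w_{h-1}=0$ and $w_h=\eta R_h\sin((\psi+v_h)^+)$.

*Case II: $0<\psi<\pi$.* Here $w_{h-1}=\eta R_{h-1}\sin\psi$. Since $R_h\cos v_h=R_{h-1}$,
$$w_h-w_{h-1}=\eta R_h\cos\psi\,\sin v_h .$$

*Case III: $\psi\ge\pi$.* Here $w_h=w_{h-1}$.

In each case the increment is at most $2v_h$ in modulus, and it vanishes unless $-1<\psi<\pi$. For a bounded Borel function $f$, consider $E[(w_h-w_{h-1})f(w_{h-1})]$. Case I contributes zero by the symmetry of $\eta$. Case II contributes zero because $\psi$ has constant density on $(0,\pi)$, and the map $\psi\mapsto\pi-\psi$ preserves the sine and changes the sign of the cosine. Thus the conditional mean is zero.

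Finally, suppose that $\pi/2-\Theta_r\le\theta<\pi/2$. At the first $h$ with $\theta+\Theta_h\ge\pi/2$, this phase is less than $\pi/2+1$. Hence $|w_h|\ge\cos1>1/2$, which proves the last assertion.

Next we spread the steps of the arch over time, so that each has left the window before the following one is taken.

**LEMMA 3.** *Let $i_1<\cdots<i_r$ be positive integers, no two of them consecutive, and put $u=n_{i_1}$ and $u'=n_{i_r+1}$. Let $v_1,\ldots,v_r>0$ satisfy $\sum v_h^p\le1$, and put $L=\sum v_h$. Let $q_0,\ldots,q_{u-1}\ge0$ have sum $\mu$, where $0<\mu(L+\pi)\le1/2$. Then there is a bounded process $\{W_n\}$, with $W_0=0$ and with the same law as $\{-W_n\}$, whose increments $Y_n=W_{n+1}-W_n$ have the following properties.*

*(a) $E(Y_n\mid W_{\ell_n},\ldots,W_n)=0$ for all $n$.*

*(b) If $n<u$, then $|Y_n|\le1$ and $P(Y_n\ne0\mid W_0,\ldots,W_n)\le2\pi q_n$.*

*(c) If $n\in I_{i_h}$, then $|Y_n|\le2v_h$ and*
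$$P(Y_n\ne0)\le3\mu s_n/\sigma_{i_h},\qquad P(Y_n\ne0\mid W_0,\ldots,W_n)\le s_n/\sigma_{i_h}.$$
*For all other $n\ge u$, $Y_n=0$.*

*(d) $P(\max_{u\le n\le u'}|W_n|\ge1/2)\ge\mu L/2$.*

**Proof.** Take independent variables $\theta,\eta,B,T_0,\ldots,T_r$. Here $\theta$ and $\eta$ are as in Lemma 2, and $B$ is an indicator with mean $\mu(L+\pi)$. The variable $T_0$ equals $n$ with probability $q_n/\mu$, for $n<u$. For $h\ge1$,
$$P(T_h=n)=\frac{s_n}{2\sigma_{i_h}}\quad(n\in I_{i_h}),\qquad P(T_h=\infty)=\frac12 .$$
Form $w_0,\ldots,w_r$ as in Lemma 2, with $v_h1\{T_h<\infty\}$ in place of $v_h$. Put $w_{-1}=0$ and
$$W_n=B\sum_{h=0}^r(w_h-w_{h-1})\,1\{T_h<n\}.$$
This process is bounded, and it changes sign with $\eta$.

To prove (a), condition on $B=1$ and on all the $T_h$. Then $Y_n=0$ unless $n$ is one of the $T_h$. If $n=T_0$, the window is identically zero and $Y_n=w_0$ has mean zero. Suppose that $n=T_h$ with $h\ge1$. By (1), each finite $T_{h'}$ with $1\le h'<h$ satisfies
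$$T_{h'}<n_{i_{h'}+1}\le n_{i_h-1}<\ell_n .$$
Hence $W_j=w_{h-1}1\{T_0<j\}$ for $\ell_n\le j\le n$. The window is thus a function of $w_{h-1}$, and Lemma 2 gives (a).

If $n<u$, then $Y_n\ne0$ requires $B=1$, $\theta>0$ and $T_0=n$. This event has probability $\pi q_n$. It lies within $\{W_0=\cdots=W_n=0\}$, which has probability at least $1/2$. Since $|w_0|\le1$, this proves (b).

The bounds on $|Y_n|$ and $P(Y_n\ne0)$ in (c) follow from Lemma 2 on conditioning on $B$ and the $T_h$. For the conditional bound, note that $W_0,\ldots,W_n$ are determined by $\theta,\eta,B,T_0,\ldots,T_{h-1}$ and $T_h\wedge n$. Given these variables, the probability that $T_h=n$ is at most $s_n/\sigma_{i_h}$, because $P(T_h\ge n)\ge1/2$.

Finally, $W_{n_{i_h+1}}=Bw_h$ for $1\le h\le r$, and $E\Theta_r=L/2$. So (d) follows from the last assertion of Lemma 2.

**Proof of Theorem 2.** *Sufficiency.* By (ii) and (iii), every $X_n$ has a finite $p$-th moment. Fix $\epsilon>0$. By (i) and (ii), for all large $n$,
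$$|X_n-M_n|\le\epsilon\ \text{ if }|X_n|\le\epsilon/2,\qquad |X_n-M_n|=|X_n|-|M_n|\ \text{ if }|X_n|>\epsilon/2.\tag{7}$$
In particular (3) holds. Under (i′) it follows further that, for some $\lambda=\lambda(\epsilon)>0$ and all large $n$,
$$\phi_\epsilon(X_n-M_n)\le e^{-\lambda a_n}\phi_\epsilon(X_n).$$
Thus (4) gives $EU_{n+1}\le e^{-\lambda a_n}EU_n+Cs_n$. Iterating, we obtain
$$EU_{n_i}\le C\,m_i(\lambda(\epsilon))\tag{8}$$
for all large $i$. The contribution of the starting value has been absorbed here into the term $j=0$ of $m_i$, which is possible since $s_0>0$. The right side of (8) tends to $0$ by dominated convergence.

Under (iii), we have $ES_i\le\sigma_i$. Then (5), (8) and Hölder's inequality give
$$E\Delta_i\le C\big(\sigma_i+\sigma_i^{1/p}m_i(\lambda(\epsilon))^{1-1/p}\big).$$
Under (iii′), we have $S_i\le\sigma_i$ almost surely. Since $\phi_\epsilon^{1-1/p}\le(2/\epsilon)\phi_{\epsilon/2}$, we may apply (8) with $\epsilon/2$ to get
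$$E\Delta_i\le C\big(\sigma_i+\sigma_i^{1/p}m_i(\lambda(\epsilon/2))\big).$$
In either case (2) implies $\sum E\Delta_i<\infty$. Therefore
$$E\sup_{n\ge n_i}U_n\le EU_{n_i}+\sum_{j\ge i}E\Delta_j\to0 .$$
So $\limsup|X_n|\le\epsilon$ almost surely, and $\epsilon$ is arbitrary.

*Necessity.* If $\sum s_n=\infty$, take independent symmetric variables $Z_n$ with values in $\{-1,0,1\}$ and $P(Z_n\ne0)=\min(s_n,1)$. Put $X_0=0$ and $V_n=a_nX_n+Z_n$. Then (iii′) holds. Almost surely $|Z_n|=1$ infinitely often, which excludes $X_n\to0$.

Suppose then that $\sum s_n<\infty$ and that the second series in (2) diverges for some $\lambda$. Write $m_i=m_i(\lambda)$. We will group the blocks, apply Lemma 3 to each group, and add the resulting processes.

*Step 1: discarding blocks.* Since $m_i\to0$, we may discard finitely many indices and assume that $i\ge1$ and $m_i\le1/(4\pi)$. The $i$-th term of the series is then at most $\sigma_i+m_i$. Hence the indices with $\sigma_i>m_i$ contribute a finite amount. So do those with $t_{n_{i+1}}-t_{n_i}>1$. Indeed, the corresponding points $t_{n_i}$ are more than one unit apart, so the sum of $m_i$ over these indices is at most $(1-e^{-\lambda})^{-1}\sum s_n$.

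Discard both kinds of index. Then discard either all the even or all the odd indices, in such a way that the series still diverges.

*Step 2: forming groups.* Put $A_n=\sum_{j<n}s_je^{\lambda t_j}$, so that $m_i=e^{-\lambda t_{n_i}}A_{n_i}$. For integers $b\ge0$ and $d$, let the group $g=(b,d)$ consist of the remaining indices $i$ with
$$n_i\in J_b,\qquad 2^d\le A_{n_i}<2^{d+1}.$$
Each group is finite, and we ignore the empty ones. Put $\mu_g=e^{-\lambda(b+1)}2^{d-1}$ and $\Lambda=6e^\lambda$. Then
$$\mu_g\le m_i\le4e^\lambda\mu_g\quad(i\in g),\qquad \sum_{i\in g}\sigma_i\le\Lambda\mu_g.\tag{9}$$
For the last inequality, the final index of the group has $\sigma_i\le m_i\le4e^\lambda\mu_g$. The others together contribute at most $e^{-\lambda b}2^d=2e^\lambda\mu_g$, because $A_{n_i}$ varies by less than $2^d$ over the group.

For $i\in g$ put
$$v_i=\gamma_g\Lambda^{-1}\sigma_i^{1/p}\mu_g^{\rho-1},\qquad L_g=\sum_{i\in g}v_i,$$
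where $\gamma_g$ is the largest number in $(0,1]$ for which $\mu_gL_g\le1/4$. By (9), $\sum_{i\in g}v_i^p\le1$ and $\mu_g(L_g+\pi)\le1/2$. Also by (9),
$$\sum_g\mu_gL_g=\sum_g\min\Big(\frac14,\ \Lambda^{-1}\sum_{i\in g}\sigma_i^{1/p}\mu_g^\rho\Big)=\infty.\tag{10}$$

Let $u(g)$ and $u'(g)$ be the times $u$ and $u'$ of Lemma 3 for the indices in $g$. Let $q_{n,g}$ be $e^{-\lambda(b+1)}$ times the length of
$$[A_n,A_{n+1}]\cap[2^{d-1},2^d].$$
Since $A_0=0$ and $A_{u(g)}\ge2^d$, these numbers vanish for $n\ge u(g)$ and have sum $\mu_g$. For fixed $n$ and $b$,
$$\sum_d q_{n,(b,d)}\le s_n\,e^{-\lambda(b+1-t_n)}\,1\{t_n<b+1\}.\tag{11}$$
Let $W^g$ be the process given by Lemma 3 for these data, and take the $W^g$ to be independent.

*Step 3: the scheme.* Choose $\kappa>0$ so that $2p\kappa<\lambda$ and $\kappa a_n\le1/2$ for all $n$. Put $\Pi_n=\prod_{j<n}(1-\kappa a_j)$. Then $\Pi_n\to0$, and
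$$e^{-2\kappa(t_n-t_j)}\le\Pi_n/\Pi_j\le1\qquad(j\le n).\tag{12}$$
Define
$$X_n^g=\frac{\Pi_n}{\Pi_{u(g)}}W^g_n,\qquad Z_n^g=-\frac{\Pi_{n+1}}{\Pi_{u(g)}}(W^g_{n+1}-W^g_n),$$
so that $X^g_{n+1}=(1-\kappa a_n)X^g_n-Z^g_n$. By Lemma 3(b), (c) and (11), $\sum_gP(Z_n^g\ne0)<\infty$ for each $n$. Thus the sums $X_n=\sum_gX_n^g$ and $Z_n=\sum_gZ_n^g$ almost surely have finitely many non-zero terms, and
$$X_0=0,\qquad X_{n+1}=X_n-(\kappa a_nX_n+Z_n).$$

Fix $n$, and let $G_n^*$ be generated by the windows at time $n$ of all the $W^g$. Up to null sets it contains $G_n$. Given $G_n^*$, the $Z_n^g$ are independent, and they have mean zero by Lemma 3(a).

We now bound $\sum_gE(|Z_n^g|^p\mid G_n^*)$. By Lemma 3(b), (11) and (12), the groups with $u(g)>n$ contribute at most
$$2\pi s_n\sum_{b:\,b+1>t_n}e^{-(\lambda-2p\kappa)(b+1-t_n)}\le Cs_n .$$
At most one other group contributes, namely the group containing the index $i$ for which $n\in I_i$. To this we apply Lemma 3(c). If $\rho=1-1/p$, its contribution has expectation at most $12\mu_gv_i^ps_n/\sigma_i\le12s_n$. If $\rho=1$, its contribution is almost surely at most $4v_i^ps_n/\sigma_i\le4s_n$.

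By the inequality of von Bahr and Esseen, the series for $Z_n$ converges in $p$-th mean. Hence $E(Z_n\mid G_n)=0$ and $M_n=\kappa a_nX_n$. The same inequality, applied conditionally on $G_n^*$, gives (iii) or (iii′), as appropriate, with $Cs_n$ in place of $s_n$. Multiplying the whole scheme by a small positive constant removes $C$. It therefore remains to show that the scheme as constructed does not converge to $0$.

*Step 4: non-convergence.* By Step 1, $t_{u'(g)}-t_{u(g)}\le2$. Put $y=e^{-4\kappa}/2$. By Lemma 3(d), (10) and (12), the independent events
$$\{|X^g_n|\ge y\ \text{ for some }n\ge u(g)\}$$
have probabilities with infinite sum. So almost surely infinitely many of them occur. The times $u(g)$ are distinct, and hence for each $N$ there are almost surely a group $g$ and a time $n\ge N$ with $|X_n^g|\ge y$.

Each $X^g$ is its sign $\eta_g$ times a process which does not involve that sign. Condition on everything except the signs, and select such a pair $(g,n)$. Reversing $\eta_g$ changes $X_n$ by at least $2y$, so $|X_n|\ge y$ has conditional probability at least $1/2$. Thus $P(\sup_{n\ge N}|X_n|\ge y)\ge1/2$ for all $N$, and
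$$P(\limsup|X_n|\ge y)\ge1/2 .$$
Each $X_n^g$ tends to $0$, so this event is unaffected by any finite number of the $W^g$. By Kolmogorov's zero-one law it has probability one, and the theorem is proved.

**Proof of Theorem 1.** Suppose that $\sup K_b<\infty$, and choose a summable sequence $\{s_n\}$ for which (iii) holds. Fix $\epsilon>0$. The relations (7) used only (i) and (ii). Together with (i) they show that, for some $\delta'>0$ and all large $n$,
$$\phi_\epsilon(X_n-M_n)\le\phi_\epsilon(X_n)-\delta'a_n1\{|X_n|>2\epsilon\}.$$
Substitute this in (4) and sum over $n$. Since $\epsilon$ is arbitrary, we find that
$$\sum a_nP(|X_n|>\epsilon)<\infty\qquad\text{for every }\epsilon>0.\tag{13}$$

Let $\chi$ be a smooth even function which is non-decreasing on $[0,\infty)$, equal to $0$ on $[0,\epsilon]$ and equal to $1$ on $[2\epsilon,\infty)$. Then $\chi'$ is Hölder continuous of order $p-1$, and $\chi(X_n-M_n)\le\chi(X_n)$ for large $n$ by (3). The argument for (4) gives
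$$E\chi(X_{n+1})\le E\chi(X_n)+Cs_n .$$
Let $n_i\in J_b$ with $b$ large. Iterate this inequality from each $n\in J_{b-1}$ up to $n_i$, and average with the weights $a_n$, whose sum over $J_{b-1}$ is at least $1/2$. This gives
$$P(|X_{n_i}|>2\epsilon)\le2\sum_{n\in J_{b-1}}a_nP(|X_n|>\epsilon)+C\sum_{n\in J_{b-1}\cup J_b}s_n .$$
By (13) and the boundedness of $K_b$, these probabilities are summable in $i$. Hence $X_{n_i}\to0$ almost surely.

It follows that, for each $\epsilon>0$, almost surely $U_{n_i}=0$ for all large $i$. By (5), $E(\Delta_i1\{U_{n_i}=0\})\le C\sigma_i$ for large $i$, which is summable. Hence $\Delta_i\to0$ and $U_n\to0$ almost surely, which proves the first part.

Suppose now that $\sup K_b=\infty$. Choose distinct $b_1,b_2,\ldots$ with $K_{b_l}^{1-1/p}\ge2^l$. Let $s_n=2^{-n}$, increased by $2^{-l}/K_{b_l}$ whenever $n$ is one of the points $n_i$ in $J_{b_l}$. This sequence is summable. For the later half of the points $n_i$ in $J_{b_l}$ we have
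$$\sigma_i\ge2^{-l}/K_{b_l},\qquad m_i(1)\ge2^{-l}/(4e).$$
These points contribute at least a constant multiple of $2^{-l}K_{b_l}^{1-1/p}\ge1$ to $\sum\sigma_i^{1/p}m_i(1)^{1-1/p}$. So (2) fails, and Theorem 2 supplies the required scheme.

**Proof of the Corollaries.** Write $\asymp$ for equality up to bounded positive factors.

In Corollary 1 we have $n_i=ik$ and $\sigma_i^{1/p}\asymp t_{n_{i+1}}-t_{n_i}$. So the sum of $\sigma_i^{1/p}$ over $n_i\in J_b$ is $\asymp1$ for large $b$. Put $Q_b=\sum_{n\in J_b}a_n^p$. For $n_i\in J_b$ and $b\ge1$,
$$e^{-2\lambda}Q_{b-1}\le m_i(\lambda)\le e^\lambda\sum_{b'\le b}e^{-\lambda(b-b')}Q_{b'} .$$
Since $x\mapsto x^\rho$ is subadditive, (2) is equivalent to $\sum Q_b^\rho<\infty$.

For large $b$ let $\bar a_b$ be the first gain with index in $J_b$. By monotonicity, for any $\xi>0$ the sum of $a_n^{1+\xi}$ over $J_b$ lies between constant multiples of $\bar a_{b+1}^{\,\xi}$ and $\bar a_b^{\,\xi}$. Hence the series
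$$\sum Q_b^\rho,\qquad \sum\bar a_b^{\,(p-1)\rho},\qquad \sum a_n^{1+(p-1)\rho}$$
converge or diverge together. The two values of $\rho$ give Corollary 1.

In Corollary 2, block $i$ has length $\asymp n_i^\nu$, and $\sigma_i\asymp n_i^{\nu-\beta}$. If $\alpha<1$, then $m_i(\lambda)\asymp n_i^{\alpha-\beta}$ for each $\lambda$. The second series in (2) therefore behaves like
$$\sum_n n^{-\nu+(\nu-\beta)/p+(\alpha-\beta)\rho},$$
which gives the stated inequalities. If $\alpha=1$, then $m_i(\lambda)\asymp n_i^{-\lambda}$ for $0<\lambda<\beta-1$. As $m_i(\lambda)$ decreases in $\lambda$, condition (2) holds if and only if $\nu+(\beta-\nu)/p\ge1$. This is the remaining assertion.

**Proof of the Proposition.** Keep $W_n$ constant after time $N$, and regard it as a scheme with $M_n=0$ and $n_i=ik$. Let $S=\sum_{n<N}E|W_{n+1}-W_n|^p$, which we may suppose finite, and apply Lemma 1 with $\epsilon=0$. By (4), $EU_n\le CS$ for all $n$. Only $\lceil N/k\rceil$ blocks contribute, and $\sum_iES_i=S$. So (5) and Hölder's inequality give
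$$E\max_{n\le N}|W_n|^p\le\sum_iE\Delta_i\le CS+CS^{1-1/p}\sum_i(ES_i)^{1/p}\le C(N/k)^{1-1/p}S .$$

For the lower bound, a single symmetric step suffices if $N<2k$. Otherwise let $r=\lfloor N/(2k)\rfloor$, and apply Lemma 3 with $s_n=1$, $i_h=2h-1$, $v_h=r^{-1/p}$ and $q_0=\mu$ sufficiently small. The resulting process satisfies
$$\sum_{n<N}E|W_{n+1}-W_n|^p\le(2\pi+12)\mu,\qquad P\Big(\max_{n\le N}|2W_n|\ge1\Big)\ge\tfrac12\,\mu\,r^{1-1/p}.$$
Thus $\{2W_n\}$ attains the stated order.
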